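\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ipl}{\langle}
\newcommand{\ipr}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbd}{\lambda}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{On the exact H\"older exponent of infinite horizon value functions
for smooth, fully actuated, strongly convex control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted nonautonomous optimal control problems with infinite
horizon, for smooth, fully actuated systems with strongly convex compact
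velocity sets. Running costs are bounded and may depend on time. Regularity
is measured in current value, uniformly in time. We attach to the dynamics
two Lyapunov exponents $\lbd_2\le\lbd_1$: the fastest decay rate of the
costate along all extremals is $\lbd_1$, and along extremals without
conjugate points it is $\lbd_2$. The value function is Lipschitz for every
Lipschitz cost if and only if the discount rate $\delta$ exceeds $\lbd_1$,
and for every $C^{1,1}$ cost if and only if $\delta$ exceeds $\lbd_2$. For
costs of class $C^\beta$ the critical H\"older exponent is
$\max_{i=1,2}\min\{1,\beta/i,\delta/\lbd_i\}$, and a Baire generic cost does
no better. An explicit navigation problem shows that the two Lyapunov
exponents can differ.
\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

\subsubsection*{Formulation of the regularity problem}

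Fix a discount rate $\delta>0$ and a compact set $\Omega$ of control actions.
To an initial time $\tau\ge0$ and an initial state $z\in\R^n$ we associate
the problem
$$\left\{\begin{array}{l}
\mbox{Minimize }\ \displaystyle\int_\tau^\infty e^{-\delta t}\,l(t,x(t),u(t))\,dt\\[2ex]
\mbox{subject to }\ \dot x=f(t,x,u),\quad x(\tau)=z,\quad
u:[\tau,\infty)\to\Omega\ \mbox{ measurable.}
\end{array}\right.$$
Its infimum $V(\tau,z)$ is the value function.

\citet{BLS} study $V$ as a Dini and viscosity solution of the
Hamilton--Jacobi--Bellman equation. Their starting point is that $V$ is
locally Lipschitz, provided that trajectories stay in bounded sets and
$\delta$ is larger than the Lipschitz constant $K_1$ of the data. They point
out that the inequality $\delta>K_1$, although customary, seems artificial.

We fix the dynamics $f$ and ask two questions. For which $\delta$ is $V$
Lipschitz for all running costs of a given smoothness? And how regular is $V$
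for the remaining values of $\delta$?

\subsubsection*{Discussion of the main results}

We answer both questions for smooth, fully actuated systems with strongly
convex velocity sets (assumptions {\it A1)--A4)} below). This class contains
the systems behind time dependent eikonal equations, the G-equation and
Zermelo's navigation problem. The drift may be stronger than the control, so
no controllability is implied. Costs are bounded and merely continuous in
time, and regularity refers to $e^{\delta\tau}V(\tau,\cdot)$, uniformly in
$\tau$.

Consider the Pontryagin extremals $(x,u,p)$ of the dynamics alone, that is,
with cost multiplier zero. Let $\lbd_1\ge0$ be the largest exponential rate
at which $|p|$ can decay. Let $\lbd_2\in[0,\lbd_1]$ be the same rate for
extremals without conjugate points. For costs of class $C^\beta$ we prove the
following.
\begin{itemize}
\item If $1\le\beta<2$, then $V$ is Lipschitz for all costs iff
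$\delta>\lbd_1$. If $\beta\ge2$, this happens iff $\delta>\lbd_2$
(Theorem~\ref{th:lip}).
\item For any $\beta>0$ put, with $\delta/0=\infty$,
\begin{equation}\label{eq:astar}
\alpha_*:=\max\Big\{\min\Big\{1,\beta,\frac{\delta}{\lbd_1}\Big\},\
\min\Big\{1,\frac\beta2,\frac{\delta}{\lbd_2}\Big\}\Big\}.
\end{equation}
Then $V$ is always H\"older of every order below $\alpha_*$
(Theorem~\ref{th:upper}). For a generic cost it is H\"older of no order in
$(\alpha_*,1]$ (Theorem~\ref{th:lower}).
\end{itemize}
For time periodic dynamics on a bounded region or on a torus, a suitable cost
makes the failure in the second statement occur at a single point
(Theorem~\ref{th:periodic}).

For Lipschitz costs, $\alpha_*$ equals $1/2$ throughout the range
$\lbd_2/2\le\delta\le\lbd_1/2$. The reason is as follows. A displacement of
size $\eps$ in the direction of the costate cannot be corrected to first
order, and it grows like $\eps/|p(t)|$. Beyond a conjugate point it can be
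corrected by a detour of size $\sqrt\eps$, whose price is of order
$\eps^{\beta/2}$ for $\beta\le2$. Formula (\ref{eq:astar}) says that effects
of third or higher order never improve the exponent, however degenerate the
second variation may be. Section~\ref{sec:periodic} contains a system with
$\lbd_2=0$ and $\lbd_1=1$.

Two classical criteria are found in \citet{BaCa}. The first gives Lipschitz
continuity for $\delta>K_1$ and the exponent $\delta/K_1$ for $\delta<K_1$.
The second gives Lipschitz continuity for autonomous problems with coercive
Hamiltonian. \citet{HaPe} show that the first bound is optimal in the worst
case over all systems with a given Lipschitz constant. Other sufficient
conditions for Lipschitz continuity are due to \citet{Kh}, to \citet{CaFr}
and, under state constraints, to \citet{BaFr}. Conditions in which the
discount dominates the growth of the linearized dynamics also underlie the
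maximum principles surveyed by \citet{AsVe}. We know of no earlier formula
for the exponent of a given system of our class, nor of an earlier Lipschitz
threshold that depends on conjugate points.

Several ingredients are borrowed. In finite horizon, \citet{AgLe} showed that
abnormal extremals of infinite index do not obstruct Lipschitz continuity of
the optimal cost, and our index argument is in the same spirit. The detour
described above is familiar for null geodesics \citep[Section~4.5]{HaEl}. We
also use the Riccati bound of Hopf and \citet{Gr}, the triangularization of
\citet{Pe}, a selection argument of the type introduced by \citet{Pl}, and
nonlinear interpolation as in \citet{Ta}.

We do not treat underactuated systems. The costs that prove sharpness depend
on time in general, even if $f$ does not. When $\alpha_*<1$ equals
$\delta/\lbd_i$, we do not decide in general whether the order $\alpha_*$
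itself holds.

\subsubsection*{Outline of the paper}

Section~\ref{sec:extremals} states the assumptions and defines $\lbd_1$ and
$\lbd_2$. Section~\ref{sec:riccati} gives estimates for the second variation
on long intervals. Section~\ref{sec:holder} proves H\"older continuity.
Section~\ref{sec:verif} constructs verification functions along extremals and
shows that $\alpha_*$ is optimal. Section~\ref{sec:lip} settles the Lipschitz
case, including the critical discount rate. Section~\ref{sec:periodic} deals
with periodic systems and with the example. The Appendix collects standard
facts on finite horizon problems.

%------------------------------------------------------------------------------
\section{Extremals and their Lyapunov exponents}\label{sec:extremals}

Throughout, $\Omega$ is the closed unit ball of $\R^n$, and initial states
are taken in a nonempty open convex set $X\subset\R^n$. The standing
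assumptions are:
\begin{itemize}
\item[\it A1)] $f$ and its derivatives in $(x,u)$ up to order three are
continuous on $[0,\infty)\times\R^n\times\Omega$ and bounded on
$[0,\infty)\times X\times\Omega$.
\item[\it A2)] On the latter set $f_u$ is invertible, with bounded inverse.
\item[\it A3)] There is $c_0>0$ such that for all $t\ge0$, $x\in X$ and
$p\ne0$, some $U=U(t,x,p)\in\Omega$ satisfies
$$\ipl p,f(t,x,v)-f(t,x,U)\ipr\ \ge\ c_0|p|\,|v-U|^2,\qquad v\in\Omega.$$
\item[\it A4)] There is $r_X>0$ such that every trajectory with
$x(\tau)\in X$ stays in $X$ for $t\ge\tau$, and $B_{r_X}(x(t))\subset X$ for
$t\ge\tau+1$.
\end{itemize}
Assumption {\it A4)} is automatic for $X=\R^n$. Assumptions {\it A2)} and
{\it A3)} hold for $f=f_0(t,x)+f_1(t,x)u$ whenever $f_1^{-1}$ is bounded.

From now on $K_1$ is the supremum of $|f_x|$ on
$[0,\infty)\times X\times\Omega$. Unless stated otherwise, $c$ and $C$ denote
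positive constants that depend only on $f$, $X$, $\delta$ and $\beta$. In
particular they do not depend on the position or length of a time interval.

\begin{defin}
Write $\beta>0$ as $k+\vartheta$, with $k$ an integer and $0<\vartheta\le1$.
The class $\cL^\beta$ consists of the continuous functions
$l:[0,\infty)\times\R^{2n}\to\R$ with
$\|l(t,\cdot,\cdot)\|_{C^{k,\vartheta}(\R^{2n})}\le1$ for all $t$. For
$0<\alpha\le1$ we set
$$[V]_\alpha:=\sup_{\tau\ge0}\ \sup_{z\ne z'\in X}\
e^{\delta\tau}\,\frac{|V(\tau,z)-V(\tau,z')|}{|z-z'|^\alpha}.$$
\end{defin}

Thus $\beta=1$ means Lipschitz and $\beta=2$ means $C^{1,1}$. The
normalization is harmless, since $V$ is positively homogeneous in $l$. The
class $\cL^\beta$ is complete for the metric $\sup e^{-\delta t/2}|l-l'|$,
and each value $V(\tau,z)$ is continuous in $l$ for this metric. If
$[V]_\alpha<\infty$, dynamic programming shows that $V$ is locally
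$\alpha$-H\"older in $(\tau,z)$ jointly.

Since $f_u^Tp\neq0$, the minimizer $U$ lies on the unit sphere, and
\begin{equation}\label{eq:mu}
f_u(t,x,U)^Tp=-\mu U,\qquad c|p|\le\mu\le C|p|.
\end{equation}
The map $U$ is continuous. Adding two instances of {\it A3)} shows that it is
Lipschitz in $(x,p/|p|)$, uniformly in $t$. An {\em extremal} is a solution
of
$$\dot x=f(t,x,u),\qquad \dot p=-f_x(t,x,u)^Tp,\qquad u=U(t,x,p),$$
with $x\in X$ and $p\ne0$. It extends uniquely to all later times, and $p$
may be multiplied by a positive constant. Along an extremal we write
$$\hat p:=\frac p{|p|},\qquad
\kappa:=-\frac d{dt}\log|p|=\ipl\hat p,f_x\hat p\ipr,$$
$$B(\xi,v):=\big\ipl p,f''[(\xi,v),(\xi,v)]\big\ipr+\mu|v|^2,$$
where $f''$ is the second differential in $(x,u)$.

\begin{defin}
Let $I\subset[0,\infty)$ be a compact interval, and let $\cE_1(I)$ be the set
of extremals on $I$. An extremal satisfies the {\em Jacobi condition} on $I$
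if $\int_IB(\xi,v)\,dt\ge0$ whenever
\begin{equation}\label{eq:lin}
\dot\xi=f_x\xi+f_uv,\qquad \ipl v,u\ipr=0\ \mbox{ a.e.},
\end{equation}
$v\in L^2(I)$, and $\xi$ vanishes at both ends of $I$. These extremals form
the set $\cE_2(I)$. For $i=1,2$ we put
$$\Lambda_i(T):=\sup_{s\ge0}\ \sup_{\cE_i([s,s+T])}\log\frac{|p(s)|}{|p(s+T)|},
\qquad
\lbd_i:=\max\Big\{0,\lim_{T\to\infty}\frac{\Lambda_i(T)}T\Big\}.$$
\end{defin}

The Jacobi condition means that no interior point of $I$ is conjugate to its
left end. It passes to subintervals, so both functions $\Lambda_i$ are
subadditive. Also $\Lambda_i(T)\le K_1T$. Hence the limit exists in
$[-\infty,K_1]$ and equals $\inf_T\Lambda_i(T)/T$.

\begin{rem}
We have $\lbd_2\le\lbd_1\le K_1$. If $f$ is autonomous, then $\ipl p,f\ipr$
is constant along extremals. If moreover all velocity sets contain a fixed
ball around the origin, then $|\ipl p,f\ipr|$ is comparable to $|p|$, so
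$\lbd_1=0$. Both classical Lipschitz criteria therefore imply
$\delta>\lbd_1$.
\end{rem}

\begin{lemma}\label{lem:pliss}
Let $0<\lbd<\lbd_i$ and $s_0,T>0$. There are $s\ge s_0$ and an extremal in
$\cE_i([s-1,s+T+1])$ such that $|p(t)|\le e^{-\lbd(t-s)}|p(s)|$ on $[s,s+T]$.
\end{lemma}

\begin{proof}
For large $k$ take an element of some $\cE_i([a,a+k])$ with
$\int_a^{a+k}\kappa\ge\lbd_ik-1$. The function $g=\log|p|+\lbd t$ satisfies
$|\dot g|\le2K_1$. Let $s$ maximize $g$ over $[a+s_0+1,a+k]$. Then
$$2K_1(a+k-s)\ \ge\ g(s)-g(a+k)\ \ge\ (\lbd_i-\lbd)k-1-2K_1(s_0+1).$$
So $a+k-s\ge T+1$ if $k$ is large enough, and $g\le g(s)$ on $[s,s+T]$.
\end{proof}

%------------------------------------------------------------------------------
\section{The second variation on long intervals}\label{sec:riccati}

We need two quantitative facts. A violation of the Jacobi condition becomes
uniformly strict on a slightly longer interval. In the other direction, the
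rate $\lbd_2$ is nearly attained on intervals where the Jacobi condition
holds with a subexponentially small margin.

We first put the second variation in classical form. Along an extremal, let
$E(t)$ be an $n\times(n-1)$ matrix whose columns are an orthonormal basis of
$p(t)^\perp$, transported by $\dot E=-\hat p\,(d\hat p/dt)^TE$. For an
absolutely continuous $\phi$ with values in $\R^{n-1}$ set
\begin{equation}\label{eq:phi}
\xi=|p|^{-1/2}E\phi,\qquad v=f_u^{-1}(\dot\xi-f_x\xi).
\end{equation}
By (\ref{eq:mu}), the linearized equation implies
$\frac d{dt}\ipl p,\xi\ipr=-\mu\ipl u,v\ipr$. Hence (\ref{eq:phi}) solves
(\ref{eq:lin}), and every solution of (\ref{eq:lin}) for which $\xi$ vanishes
somewhere is of this form. Substitution gives
$$B(\xi,v)=q(\phi):=\ipl R\dot\phi,\dot\phi\ipr+2\ipl N\phi,\dot\phi\ipr
+\ipl P\phi,\phi\ipr .$$
The matrices $R=R^T$, $N$ and $P=P^T$ are continuous functions of
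$(t,x,\hat p,E)$. They are bounded by $C$ and locally Lipschitz in
$(x,\hat p,E)$. For $v\perp u$, expanding {\it A3)} along the curve
$(u+\theta v)/|u+\theta v|$ yields $B(0,v)\ge2c_0|p||v|^2$. Thus
$R\ge c\,\mathrm{Id}$. The Jacobi condition on $I$ now reads
$\int_Iq(\phi)\ge0$ for $\phi\in H^1_0(I)$. For $n=1$ all these matrices are
void and $q=0$.

If a symmetric matrix $S(t)$ solves the Riccati equation
\begin{equation}\label{eq:ric}
\dot S=(N+S)^TR^{-1}(N+S)-P+\gamma\,\mathrm{Id},
\end{equation}
then, with $A:=-R^{-1}(N+S)$,
\begin{equation}\label{eq:square}
q(\phi)+\frac d{dt}\ipl S\phi,\phi\ipr
=\gamma|\phi|^2+\big|R^{1/2}(\dot\phi-A\phi)\big|^2 .
\end{equation}

\begin{lemma}\label{lem:ric}
Let $|\gamma|\le1$, and suppose that $\int q(\phi)\ge\gamma\int|\phi|^2$ on
$H^1_0(a-1,b+1)$. Then (\ref{eq:ric}) has a symmetric solution on $[a,b]$
with $|S|\le C$.
\end{lemma}

\begin{proof}
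By Jacobi's theory the form $\int(q-\gamma|\phi|^2)$ has no pair of conjugate
points in $[a-\frac12,b+\frac12]$, and so (\ref{eq:ric}) has a symmetric
solution on that interval \citep[Chapter~2]{Co}. For a unit vector $\zeta$
the function $y=\ipl S\zeta,\zeta\ipr$ satisfies $\dot y\ge cy^2-C$. If
$|y(t)|$ exceeded a suitable constant at some $t\in[a,b]$, then $y$ would
blow up within time $\frac12$, forwards if $y(t)>0$ and backwards if
$y(t)<0$.
\end{proof}

\begin{lemma}\label{lem:neg}
For every $T_0>0$ there is $\gamma_0>0$ with the following property. If an
extremal on $[a-1,a+T_0+1]$ violates the Jacobi condition on $[a,a+T_0]$,
then some nonzero $\phi\in C_c^\infty(a-1,a+T_0+1)$ satisfies
$\int q(\phi)\le-\gamma_0\int(|\phi|^2+|\dot\phi|^2)$.
\end{lemma}

\begin{proof}
Let $0<\gamma\le1$ and suppose that $\int q\ge-\gamma\int|\phi|^2$ on the
larger interval. Lemma~\ref{lem:ric} gives a solution of (\ref{eq:ric}) with
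parameter $-\gamma$, bounded by $C$ on $[a,a+T_0]$. Let $\gamma$ be small in
terms of $T_0$. By Gronwall's lemma, the solution with parameter $0$ and the
same initial value stays within distance $1$ of it, and thus exists on
$[a,a+T_0]$. Then (\ref{eq:square}) gives the Jacobi condition, a
contradiction.

So, by density, some test function has $\int q<-\gamma\int|\phi|^2$. Since
$q\ge c|\dot\phi|^2-C|\phi|^2$, it also has
$\int|\dot\phi|^2\le C\int|\phi|^2$.
\end{proof}

Suppose now that $S$ solves (\ref{eq:ric}) with $\gamma=0$ and $|S|\le C$.
Let $O(t)$ be an orthogonal matrix solving $\dot O=O\,\Sigma(O^TAO)$, where
$\Sigma(Y)$ is the skew matrix that agrees with $Y$ below the diagonal. Then
$$D:=O^TAO-O^T\dot O$$
is upper triangular and $|D|\le C$.

\begin{lemma}\label{lem:perron}
In this situation let $I$ be an interval of length $\ell\ge1$. Suppose there
are numbers $d_j$ and $\Gamma$ with $|\int_t^{t'}(D_{jj}-d_j)|\le\Gamma$ for
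all $j$ and all $t,t'\in I$. Then
$$\int_Iq(\phi)\ \ge\ (C\ell e^\Gamma)^{-2n}\int_I|\phi|^2,
\qquad\phi\in H^1_0(I).$$
\end{lemma}

\begin{proof}
Put $y=O^T\phi$ and $g=\dot y-Dy=O^T(\dot\phi-A\phi)$. By (\ref{eq:square}),
$\int q\ge c\|g\|_{L^2}^2$. The component $y_j$ vanishes at both ends of $I$
and solves
$$\dot y_j=D_{jj}y_j+g_j+\sum_{k>j}D_{jk}y_k.$$
Integrate from the left end if $d_j\le0$, and from the right end if $d_j>0$.
In both cases the kernel is at most $e^\Gamma$, so
$\|y_j\|_{L^2}\le\ell e^\Gamma(\|g\|_{L^2}+C\sum_{k>j}\|y_k\|_{L^2})$.
Downward induction on $j$ finishes the proof.
\end{proof}

\begin{prop}\label{prop:select}
Let $0<\lbd<\lbd_2$ and $\sigma>0$. There are extremals on intervals
$I=[s-1,s+T+1]$, with $s$ and $T$ both arbitrarily large, such that
\begin{equation}\label{eq:select}
|p(s+T)|\le e^{-\lbd T}|p(s)|\quad\mbox{and}\quad
\int_Iq(\phi)\ge e^{-\sigma T}\int_I|\phi|^2\ \mbox{ on }H_0^1(I).
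\end{equation}
\end{prop}

\begin{proof}
For each positive integer $k$ choose an element of some
$\cE_2([a_k-1,a_k+k+1])$ along which $\int\kappa\ge\lbd_2k$.
Lemma~\ref{lem:ric} provides $S$, and hence $D$, on $[a_k,a_k+k]$. The
functions
$$F_k(\theta):=\frac1k\int_{a_k}^{a_k+k\theta}
(\kappa,D_{11},\dots,D_{n-1,n-1})\,dt,\qquad0\le\theta\le1,$$
are uniformly Lipschitz. Along a subsequence they converge uniformly to a
Lipschitz function $F$. Its first component $F^0$ satisfies $F^0(0)=0$ and
$F^0(1)\ge\lbd_2$. By the definition of $\lbd_2$, also
$F^0(\theta')-F^0(\theta)\le\lbd_2(\theta'-\theta)$ for $\theta<\theta'$.
Therefore $F^0(\theta)=\lbd_2\theta$.

Let $\theta_0\in(0,1)$ be a point of differentiability of $F$, and put
$\sigma'=\sigma/(10n)$. Choose $h\in(0,1-\theta_0)$ such that
$$|F(\theta)-F(\theta_0)-(\theta-\theta_0)F'(\theta_0)|\le\sigma'h,
\qquad\theta_0\le\theta\le\theta_0+h.$$
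For large $k$ the same holds with $F_k(\theta)$ in place of $F(\theta)$ and
$2\sigma'h$ on the right. So Lemma~\ref{lem:perron} applies on
$I=a_k+k[\theta_0,\theta_0+h]$, with $\ell=kh$ and $\Gamma=4\sigma'\ell$. It
gives the constant $(C\ell)^{-2n}e^{-4\sigma\ell/5}$. Moreover
$\ell^{-1}\int_I\kappa\to\lbd_2$. Writing $I=[s-1,s+T+1]$, we obtain
(\ref{eq:select}) for large $k$, and $s,T\to\infty$.
\end{proof}

%------------------------------------------------------------------------------
\section{H\"older continuity of the value function}\label{sec:holder}

We begin with a gradient bound for finite horizon problems that does not
depend on the horizon. Let $L$ be continuous on $[\tau,\Theta]\times\R^{2n}$,
with continuous bounded first and second derivatives in $(x,u)$. Let $V_L(z)$
be the infimum of $\int_\tau^\Theta L(t,x,u)\,dt$ over the processes with
$x(\tau)=z$. By $\|L(t)\|_i$ we denote the supremum of the norms of the
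differentials of $L(t,\cdot,\cdot)$ of orders $1,\dots,i$.

\begin{prop}\label{prop:grad}
Let $i\in\{1,2\}$ and $\lbd>\lbd_i$. If $\|L(t)\|_i\le e^{-\lbd(t-\tau)}$ on
$[\tau,\Theta]$, then $V_L$ is Lipschitz on $X$, with a constant depending
only on $f$, $X$ and $\lbd$.
\end{prop}

\begin{proof}
Let $\nu$ be an optimal relaxed control, with trajectory $x$ and costate $p$.
By Lemma~\ref{lem:app} in the Appendix it suffices to bound $|p(\tau)|$.

Fix $\lbd'\in(\lbd_i,\lbd)$. Choose first $T_0$ and then an integer $M$ so
large that, with $T:=M(T_0+2)$,
\begin{equation}\label{eq:choice}
\Lambda_i(T_0)\le\lbd'T_0,\qquad M\lbd'T_0+K_1(2M+nT_0)\le\lbd T-1 .
\end{equation}
In this proof constants may depend on $T_0$ and $M$. We claim that there is
$\eta>0$ such that, whenever $[s,s+T]\subset[\tau,\Theta]$,
\begin{equation}\label{eq:window}
\sup_{[s,s+T]}\|L(t)\|_i\le\eta|p(s)|\quad\Longrightarrow\quad
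|p(s+T)|\ge e^{-\lbd T}|p(s)| .
\end{equation}

{\em Step 1: comparison with an extremal.} Rescaling $L$, we may assume
$|p(s)|=1$. As $|\dot p|\le K_1|p|+\eta$, we have $c\le|p|\le C$ on $[s,s+T]$
for small $\eta$. For $u\in\operatorname{supp}\nu_t$ and $U=U(t,x,p)$, the
minimum condition and {\it A3)} give
$$c_0|p||u-U|^2\le L(t,x,U)-L(t,x,u)\le\eta|u-U|.$$
Let $(\bar x,\bar u,\bar p)$ be the extremal with $(\bar x,\bar p)=(x,p)$ at
time $s$. By Gronwall's lemma,
\begin{equation}\label{eq:close}
|x-\bar x|+|p-\bar p|+|u-\bar u|\le C\eta
\end{equation}
for a.e. $t\in[s,s+T]$ and all $u\in\operatorname{supp}\nu_t$.

Divide $[s,s+T]$ into $M$ blocks of length $T_0+2$. The central subinterval
of length $T_0$ of a block will be called its core.

{\em Step 2: if $i=2$, this extremal violates the Jacobi condition on at most
$n$ cores.} Suppose that it does so on $n+1$ cores. Lemma~\ref{lem:neg} and
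(\ref{eq:phi}) give $n+1$ nonzero bounded solutions of (\ref{eq:lin}),
supported in distinct blocks. Every linear combination $(\bar\xi,v)$ of them
satisfies
\begin{equation}\label{eq:negative}
\int B(\bar\xi,v)\,dt\le-c\|v\|_{L^2}^2 .
\end{equation}
Put $\Xi=v\bar u^T-\bar uv^T$ on $[s,s+T]$ and $\Xi=0$ elsewhere. This matrix
is skew, $\Xi\bar u=v$ and $\Xi^2\bar u=-|v|^2\bar u$. Let $\xi$ be the
associated variation of $x$ from Lemma~\ref{lem:app}(c). It depends linearly
on $v$, which ranges over a space of dimension $n+1$. So we can choose
$v\ne0$ with $\xi(s+T)=0$. Then $\xi$ vanishes outside $[s,s+T]$.

By (\ref{eq:close}), on the support of $\nu_t$ we have
$$|\Xi u-v|\le C\eta|v|,\qquad\big|\Xi^2u+|v|^2\bar u\big|\le C\eta|v|^2 .$$
Gronwall's lemma gives $\|\bar\xi\|_\infty\le C\|v\|_{L^2}$ and
$\|\xi-\bar\xi\|_\infty\le C\eta\|v\|_{L^2}$. Let $H=\ipl p,f\ipr+L$. Since
$\|L(t)\|_2\le\eta$, the derivatives $H_u$ and $H''$ differ by at most
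$C\eta$ from $-\mu\bar u$ and $\ipl\bar p,f''\ipr$, taken along the extremal.
Hence the left side of (\ref{eq:second}) is at most
$$\int B(\bar\xi,v)\,dt+C\eta\|v\|_{L^2}^2 .$$
By (\ref{eq:negative}) this is negative for small $\eta$, which contradicts
(\ref{eq:second}).

{\em Step 3: conclusion.} For either value of $i$, the extremal belongs to
$\cE_i$ on all but at most $n$ cores. Outside the cores where it does, we use
$\kappa\le K_1$. Then (\ref{eq:choice}) gives $|\bar p(s+T)|\ge e^{1-\lbd T}$.
Together with (\ref{eq:close}) this proves (\ref{eq:window}).

Now assume $|p(\tau)|\ge1/\eta$. By (\ref{eq:window}) and induction,
$|p(\tau+kT)|\ge e^{-\lbd kT}|p(\tau)|$ as long as $\tau+kT\le\Theta$. For
the last such $k$, the condition $p(\Theta)=0$ and Gronwall's lemma give
$|p(\tau+kT)|\le Te^{K_1T}e^{-\lbd kT}$. Thus in all cases
$|p(\tau)|\le\max\{1/\eta,Te^{K_1T}\}$.
\end{proof}

We apply this bound to a mollified cost, with a mollification radius that
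grows in time.

\begin{theorem}\label{th:upper}
Assume {\it A1)--A4)}, and let $\beta>0$ and $0<\alpha\le1$. Suppose that for
$i=1$ or for $i=2$
$$i\alpha\le\beta\qquad\mbox{and}\qquad\alpha\lbd_i<\delta .$$
Then $\sup_{l\in\cL^\beta}[V]_\alpha<\infty$. In particular this holds for
every $\alpha<\alpha_*$.
\end{theorem}

\begin{proof}
Choose $\lbd\in(\lbd_i,\delta/\alpha)$. Constants may now depend on $\alpha$
and $\lbd$. Let $l_\rho$ be the convolution of $l$ in $(x,u)$ with an even
mollifier of radius $\rho\le1$. Since $i\alpha\le\min\{\beta,i\}$,
$$|l_\rho-l|\le C\rho^{i\alpha},\qquad\|l_\rho(t)\|_i\le C\rho^{i\alpha-i}.$$
Let $z,z'\in X$ and $\eps=|z-z'|>0$. As $e^{\delta\tau}|V|\le1/\delta$, we
may assume $\eps<1$. Define $\rho(t)$ by $\rho(t)^i=\eps e^{\lbd(t-\tau)}$,
define $\Theta$ by $\rho(\Theta)=1$, and put
$L=e^{-\delta(t-\tau)}l_{\rho(t)}$. Because $\alpha\lbd<\delta$,
$$\|L(t)\|_i\le C\eps^{\alpha-1}e^{-\lbd(t-\tau)}.$$
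Proposition~\ref{prop:grad} therefore gives
$|V_L(z)-V_L(z')|\le C\eps^\alpha$. Moreover, on $X$,
$$|e^{\delta\tau}V(\tau,\cdot)-V_L|\ \le\
C\eps^\alpha\int_0^\infty e^{(\alpha\lbd-\delta)r}dr
+\frac{\eps^{\delta/\lbd}}\delta\ \le\ C\eps^\alpha .$$
The theorem follows from these two estimates.
\end{proof}

%------------------------------------------------------------------------------
\section{Verification functions and optimality of the exponent}\label{sec:verif}

The lower bounds come from costs that reward staying close to an extremal.
Fix an extremal $(x,u,p)$ on $[s-1,\infty)$ with $|p(s)|=1$. Write an
arbitrary process that starts in $X$ at time $s$ as $(x+w,u+d)$, and put
$m:=\ipl p,w\ipr$. Then
\begin{equation}\label{eq:mdot}
\dot m=\big\ipl p,f(t,x+w,u+d)-f(t,x,u)-f_x(t,x,u)w\big\ipr .
\end{equation}
Add and subtract $f(t,x,u+d)$ and use {\it A3)}. This gives
$\dot m\ge|p|(c_0|d|^2-C|w||d|-C|w|^2)$. Hence
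\begin{equation}\label{eq:first}
\dot m\ge|p|\big(c|d|^2-C|w|^2\big),\qquad
|\dot w|\le C\min\{1,|w|+|d|\},
\end{equation}
where the second bound is immediate from {\it A1)}. A solution of the Riccati
equation allows us to improve the first bound.

\begin{lemma}\label{lem:verif}
Let $0\le\gamma\le1$, and let $S$ be a symmetric solution of (\ref{eq:ric})
on $[s,s+T]$ with the bound of Lemma~\ref{lem:ric}. Put
$$\phi:=|p|^{1/2}E^Tw,\qquad\Psi:=m+\tfrac12\ipl S\phi,\phi\ipr .$$
Then $|\Psi-m|\le C|p||w|^2$. At almost every time at which $|w|\le c$,
\begin{equation}\label{eq:verif}
\dot\Psi\ \ge\ |p|\Big(\frac\gamma2|w|^2-C|w|^3\Big)-C|w||\Psi| .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is clear. We have
$|\frac d{dt}\ipl S\phi,\phi\ipr|\le C|p||w|(|w|+|d|)$. So by
(\ref{eq:first}) there is a constant $K$ such that $\dot\Psi\ge|p||w|^2$
wherever $|d|\ge K|w|$.

Assume now $|d|\le K|w|$ and $|w|\le1$. Let $a:=1-|u+d|^2$. Then
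$0\le a\le2|d|$ and $-2\ipl u,d\ipr=a+|d|^2$. Taylor's formula in
(\ref{eq:mdot}), together with (\ref{eq:mu}), gives
\begin{equation}\label{eq:taylor}
\dot m=\tfrac12\mu a+\tfrac12B(w,d)+O(|p||w|^3).
\end{equation}
Let $(\xi,v)$ correspond to $\phi$ by (\ref{eq:phi}). Then
$w=\xi+w_0\hat p$ with $w_0=m/|p|$, and (\ref{eq:taylor}) shows that
$\dot w_0=O(a+|w_0|+|w|^2)$. Since $\dot w-f_xw=f_ud+O(|w|^2)$, it follows
that
$$|(\xi,v)-(w,d)|\le C(a+|w_0|+|w|^2)\le C|w| .$$
Consequently $|B(w,d)-q(\phi)|\le C|p||w|(a+|w_0|+|w|^2)$. We insert this in
(\ref{eq:taylor}), and use (\ref{eq:square}) and
$|\phi|^2=|p|(|w|^2-w_0^2)$. The result is
$$\dot\Psi\ \ge\ |p|\Big(ca+\frac\gamma2|w|^2-C|w|\big(a+|w_0|+|w|^2\big)\Big).$$
For small $|w|$ the terms containing $a$ have a nonnegative sum. Finally
$|p||w_0|\le|\Psi|+C|p||w|^2$, and (\ref{eq:verif}) follows.
\end{proof}

Let $\beta':=\min\{\beta,2\}$ and
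$$\psi(w):=\frac{|w|^{\beta'}}{1+|w|^{\beta'}}\ \ge\
\tfrac12\min\{1,|w|^{\beta'}\}\ \ge\ \tfrac12\min\{1,|w|^2\}.$$
The {\em tracking cost} of the extremal is $l(t,x(t)+w)=\psi(w)$ for
$t\ge s$. Costs defined for $t\ge s$ are always extended to earlier times by
their value at time $s$. A fixed positive multiple of the tracking cost
belongs to $\cL^\beta$. Its value function satisfies $V(s,x(s))=0$. For
$0<\eps<\min\{1,r_X\}$ we put
$$\cT(\eps):=e^{\delta s}\,V\big(s,x(s)+\eps\hat p(s)\big).$$

\begin{prop}\label{prop:track}
The following estimates hold.
\begin{itemize}
\item[(a)] $\cT(\eps)\ge c\,\eps^{\beta'}$.
\item[(b)] If $0<\lbd<2\delta/\beta'$ and $|p(t)|\le C_1e^{-\lbd(t-s)}$ on
$[s,s+T]$, then $\cT(e^{-\lbd T})\ge c\,e^{-\delta T}$.
\item[(c)] If $0<\sigma<\lbd$ and (\ref{eq:select}) holds, then
$\cT(e^{-\lbd T})\ge c\,e^{-(\delta+3\sigma)T}$.
\end{itemize}
In (b) and (c), $T$ must exceed a threshold. This threshold and $c$ may
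depend on $\lbd$, $C_1$ and $\sigma$, but not on the extremal or on $s$.
\end{prop}

\begin{proof}
Consider a process with $w(s)=\eps\hat p(s)$, and let
$J=\int_s^\infty e^{-\delta(t-s)}\psi(w)\,dt$. By (\ref{eq:first}),
$\dot m\ge|p|(c|\dot w|^2-C|w|^2)$. Put
$$I_k=[s+kh,s+(k+1)h],\qquad r_k=\min_{I_k}|w|,\qquad p_k=|p(s+kh)|.$$
If an interval $I'\subset I_k$ contains a point where $|w|=r_k$, then
$\int_{I'}|w|^2\le2hr_k^2+2h^2\int_{I'}|\dot w|^2$. So there is a constant
$h_0$ such that, for $h\in[h_0/2,h_0]$, we have $p_k/2\le|p|\le2p_k$ on $I_k$
and $\int_{I'}\dot m\ge-Cp_kr_k^2$. Integrating from $s$ to a minimum point
of $|w|$ in $I_j$, we get
\begin{equation}\label{eq:sum}
\eps=m(s)\ \le\ 2p_jr_j+C\sum_{k=0}^jp_kr_k^2 .
\end{equation}
Also, by the definition of $J$,
\begin{equation}\label{eq:rk}
\min\{1,r_k^{\beta'}\}\le CJe^{\delta kh}.
\end{equation}
With $j=0$ these two inequalities prove (a).

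For (b) choose $h$ and $j$ with $T=jh$, and let $\eps=e^{-\lbd T}$. Suppose
that $J\le\eta^{\beta'}e^{-\delta T}$ with $\eta$ small. Then (\ref{eq:rk})
gives $r_k\le C\eta e^{-\delta(j-k)h/\beta'}$ for $k\le j$. Dividing
(\ref{eq:sum}) by $\eps$, we find
$$1\ \le\ CC_1\Big(\eta+\eta^2\sum_{k\ge0}e^{(\lbd-2\delta/\beta')kh}\Big).$$
The series converges, so $\eta$ is bounded from below.

For (c) let $\eps=e^{-\lbd T}$ and $\gamma=e^{-\sigma T}$, and take $\Psi$
from Lemmas~\ref{lem:ric} and~\ref{lem:verif}. Put $r=c_1\gamma$, with $c_1$
a small constant. Suppose that $|w|\le r$ on $[s,s+T]$. Then
(\ref{eq:verif}) gives $\dot\Psi\ge-Cr|\Psi|$. Since $\Psi(s)=\eps$,
$$\eps e^{-CrT}\ \le\ \Psi(s+T)\ \le\ C|p(s+T)|\,r\ \le\ Cr\eps .$$
This is false for large $T$. So $|w|$, which starts below $r/2$, reaches $r$
before time $s+T$. As $|\dot w|\le C$, it spends a time at least $cr$ in
$[r/2,r]$ before doing so. Hence $J\ge cr^3e^{-\delta T}$.
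\end{proof}

The next lemma turns a sequence of increasingly bad costs into a single one.

\begin{lemma}\label{lem:baire}
Suppose that for every $M$ there are arbitrarily large $s$, and costs
$l_1\in\cL^\beta$ independent of $u$, for which the $\alpha$-H\"older
constant of $e^{\delta s}V(s,\cdot)$ on $X$ exceeds $M$. Then
$[V]_\alpha=\infty$ on a dense $G_\delta$ subset of $\cL^\beta$. The same
holds within the closed subset of costs independent of $u$.
\end{lemma}

\begin{proof}
The set $\{l:[V]_\alpha\le M\}$ is closed. Given $l_0$, let $l$ equal $l_0$
for $t\le s-1$ and $l_1$ for $t\ge s$, with a continuous convex interpolation
in between. Then $l$ lies outside this set, at distance at most
$2e^{-\delta(s-1)/2}$ from $l_0$. So the set is nowhere dense, and Baire's
theorem applies.
\end{proof}

\begin{theorem}\label{th:lower}
Assume {\it A1)--A4)} and let $\beta>0$. For all $l$ in a dense $G_\delta$
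subset of $\cL^\beta$, and for some $l\in\cL^\beta$ independent of $u$,
$$[V]_\alpha=\infty\qquad\mbox{for every }\alpha\in(\alpha_*,1].$$
\end{theorem}

\begin{proof}
Finiteness of $[V]_\alpha$ passes to smaller exponents. So countably many
$\alpha$ suffice, and we may fix one. Since $\lbd_2\le\lbd_1$, formula
(\ref{eq:astar}) can be rewritten as
\begin{equation}\label{eq:astar2}
\alpha_*=\min\Big\{1,\ \beta,\ \max\Big\{\frac\beta2,\frac\delta{\lbd_1}\Big\},\
\frac\delta{\lbd_2}\Big\}.
\end{equation}
By Lemma~\ref{lem:baire} it is enough to make $\cT(\eps)/\eps^\alpha$ and $s$
arbitrarily large. There are three cases.

If $\alpha>\beta$, use Proposition~\ref{prop:track}(a) with any extremal.

If $\alpha>\max\{\beta/2,\delta/\lbd_1\}$, then $\beta'=\beta$. Choose $\lbd$
with $\delta/\alpha<\lbd<\min\{\lbd_1,2\delta/\beta\}$. Lemma~\ref{lem:pliss}
and Proposition~\ref{prop:track}(b) give the quotient at least
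$ce^{(\alpha\lbd-\delta)T}$.

If $\alpha>\delta/\lbd_2$, choose $\lbd\in(\delta/\alpha,\lbd_2)$ and
$0<3\sigma<\alpha\lbd-\delta$. Propositions~\ref{prop:select}
and~\ref{prop:track}(c) give the quotient at least
$ce^{(\alpha\lbd-\delta-3\sigma)T}$.
\end{proof}

%------------------------------------------------------------------------------
\section{The Lipschitz thresholds}\label{sec:lip}

Theorems~\ref{th:upper} and~\ref{th:lower} leave open whether $V$ is
Lipschitz at the critical discount rate. To decide this we add to the
tracking cost a small linear term, whose effect accumulates along the
extremal.

\begin{theorem}\label{th:lip}
Assume {\it A1)--A4)} and let $\beta\ge1$. Put $i=1$ if $\beta<2$, and $i=2$
if $\beta\ge2$. Then $[V]_1<\infty$ for every $l\in\cL^\beta$ if and only if
$\delta>\lbd_i$. If $\delta\le\lbd_i$, then $[V]_1=\infty$ on a dense
$G_\delta$ subset of $\cL^\beta$, and for some $l\in\cL^\beta$ independent
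of $u$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:upper} with $\alpha=1$. Let $\delta\le\lbd_i$
and $M\ge1$. We verify the hypothesis of Lemma~\ref{lem:baire}. Three small
numbers $r$, $\theta$, $\eps$ will be chosen, in this order.

{\em Step 1: the cost.} Apply Lemma~\ref{lem:pliss} with a large length $T_1$
and $\lbd=\lbd_i-1/T_1$. It gives an extremal in $\cE_i([s_1-1,s_2+1])$, with
$s_2=s_1+T_1$ and $s_1$ as large as we wish. Let
$\chi(t)=\min\{1,(s_2-t)_+\}$ and
$$Y(t):=\int_t^{s_2}\chi(t')\,e^{-\delta(t'-t)}\frac{|p(t)|}{|p(t')|}\,dt' .$$
Then $Y(s_1)\ge(T_1-1)/e$. Let $s$ maximize $Y$ on $[s_1,s_2]$, and put
$\theta:=M/Y(s)$ and $G:=\theta Y$. Taking $T_1$ large makes $\theta$ as
small as needed. We have $G\le M$ on $[s,s_2]$, and $Y\le C\chi$ on
$[s_2-1,s_2]$. So for small $\theta$
$$0\le G\le M\chi\ \mbox{ on }[s,s_2],\qquad G(s)=M .$$
To simplify notation, shift time so that $s=0$ and $s_2=T$, and normalize
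$|p(0)|=1$.

Let $\zeta:\R^n\to[0,1]$ be smooth, equal to $1$ for $|w|\le1$ and to $0$ for
$|w|\ge2$. Define
$$l(t,x(t)+w):=\psi(w)+\theta\chi(t)\zeta(w)\ipl\hat p(t),w\ipr .$$
A fixed positive multiple of $l$ lies in $\cL^\beta$, and $V(0,x(0))\le0$.
Moreover
\begin{equation}\label{eq:lbelow}
l\ge\tfrac12\psi-4\theta^2,\qquad\mbox{and }\ l\ge0\ \mbox{ for }t\ge T.
\end{equation}
As $M$ is arbitrary, it suffices to prove that every process with
$w(0)=\eps\hat p(0)$ has cost at least $M\eps/2$.

{\em Step 2: a verification inequality.} If $i=1$ let $\Psi=m$. If $i=2$ take
$\Psi$ from Lemmas~\ref{lem:ric} and~\ref{lem:verif} with $\gamma=0$. In both
cases
$$\dot\Psi\ge-C|p||w|^{i+1}-C|w||\Psi|$$
on $[0,T]$ wherever $|w|\le c$. Put $Z=\Psi/|p|$ and $\Phi=e^{-\delta t}GZ$.
The derivative of $e^{-\delta t}G/|p|$ is $-\theta\chi e^{-\delta t}/|p|$.
Hence, for $|w|\le c$,
\begin{align*}
e^{\delta t}\dot\Phi&\ge-\theta\chi Z-CM|w|^{i+1}-CG|w||Z|,\\
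l&\ge\tfrac12|w|^{\beta'}+\theta\chi Z-C\theta|w|^2 .
\end{align*}
Let $F(y)=2y$ for $y\le0$ and $F(y)=\frac12\min\{y,M\eps\}$ for $y\ge0$.
Almost everywhere $\frac d{dt}F(\Phi)=k\dot\Phi$, where $k=2$ if $\Phi\le0$,
$k=\frac12$ if $0<\Phi\le M\eps$, and $k=0$ otherwise. For $t<T$ the numbers
$Z$ and $\Phi$ have the same sign, so $(1-k)Z\ge|Z|/2$.

Let $t^*$ be the first time at which $|w|=r$, or $GZ=-2\theta^2/\delta$, or
$t=T$. Take $\eps<r$ so small that $M\eps e^{\delta T}\le2\theta^2/\delta$.
For $t<t^*$ we then have either $k=0$ or $|GZ|\le2\theta^2/\delta$. In both
cases Young's inequality gives
$$kCG|w||Z|\le\tfrac18|w|^2+C\theta^2M\chi|Z| .$$
Combining these estimates, we obtain on $[0,t^*]$
\begin{multline*}
e^{\delta t}\frac d{dt}F(\Phi)+l\ \ge\
\Big(\tfrac12|w|^{\beta'}-\big(\tfrac18+C\theta\big)|w|^2-CM|w|^{i+1}\Big)\\
+\theta\chi|Z|\big(\tfrac12-C\theta M\big).
\end{multline*}
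Since $\beta'\le2$ and $\beta'<i+1$, the right side is nonnegative once $r$
and $\theta$ are small in terms of $M$. As $\Phi(0)=M\eps$, we conclude that
$$\int_0^{t^*}e^{-\delta t}l\,dt\ \ge\ \tfrac12M\eps-F(\Phi(t^*)).$$

{\em Step 3: the remaining cost.} It remains to show that
$J^*:=\int_{t^*}^\infty e^{-\delta t}l\,dt$ is at least $F(\Phi(t^*))$. We
use (\ref{eq:lbelow}). If $t^*=T$, then $\Phi(t^*)=0$ and $J^*\ge0$. If
$GZ=-2\theta^2/\delta$ at $t^*$, then
$J^*\ge-4\theta^2e^{-\delta t^*}/\delta=F(\Phi(t^*))$. If $|w(t^*)|=r$, then
$|w|\ge r/2$ during a further time $cr$, so
$$J^*\ge e^{-\delta t^*}\big(cr^3-4\theta^2/\delta\big).$$
For small $\theta$ this is at least $\frac c2r^3e^{-\delta T}$. For small
$\eps$ the latter exceeds $M\eps/2=\max F$.
\end{proof}

%------------------------------------------------------------------------------
\section{Periodic systems and an example}\label{sec:periodic}

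For general nonautonomous dynamics, $[V]_\alpha=\infty$ may only mean that
the local H\"older constants are unbounded. We now show that local regularity
itself fails under the additional assumption
\begin{itemize}
\item[\it A5)] $f$ is periodic in $t$. Moreover, either $X$ is bounded, or
$X=\R^n$ and $f$ is periodic in each coordinate of $x$.
\end{itemize}

\begin{lemma}\label{lem:ergodic}
Assume {\it A1)--A5)} and $\lbd_i>0$. There is an extremal on $[0,\infty)$
that belongs to $\cE_i$ on every compact interval and satisfies
$\lim_{T\to\infty}T^{-1}\int_0^T\kappa=\lbd_i$. If $i=2$, it can be chosen so
that, for all $0<\lbd<\lbd_2$ and $\sigma>0$, (\ref{eq:select}) holds with
$s=1$ for all large $T$.
\end{lemma}

\begin{proof}
Consider the variables $(t,x,\hat p)$ modulo periods, together with $(E,S,O)$
if $i=2$. Their differential equations define a continuous local flow. By
{\it A4)} and Lemma~\ref{lem:ric}, extremals that nearly attain
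$\Lambda_i(k+2)$ give orbit segments of length $k$ in a fixed compact set.
The averages of $\kappa$ over these segments tend to $\lbd_i$.

A weak limit of the normalized occupation measures of the segments is an
invariant probability measure, for which $\kappa$ has mean $\lbd_i$. Its
support consists of complete orbits in the compact set. By Birkhoff's
theorem, on one of these orbits the time averages of $\kappa$, and for $i=2$
of all $D_{jj}$, converge, and the first limit is at least $\lbd_i$.

For $i=2$ this orbit satisfies the Jacobi condition by (\ref{eq:square}). So
in both cases the limit equals $\lbd_i$. Finally, for $i=2$,
Lemma~\ref{lem:perron} applies on $[0,T+2]$ with $\Gamma=o(T)$.
\end{proof}

\begin{theorem}\label{th:periodic}
Assume {\it A1)--A5)} and let $\beta>0$. There are $l\in\cL^\beta$,
independent of $u$, and $z\in X$ such that
$$\limsup_{z'\to z}\frac{|V(1,z')-V(1,z)|}{|z'-z|^\alpha}=\infty
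\qquad\mbox{for every }\alpha\in(\alpha_*,1].$$
\end{theorem}

\begin{proof}
We may assume $\alpha_*<1$. The minimum in (\ref{eq:astar2}) is then attained
by its second, third or fourth entry. Take, respectively, any extremal, or
the extremal of Lemma~\ref{lem:ergodic} with $i=1$, or the one with $i=2$.
Let $l$ be a multiple of its tracking cost with $s=1$, and let $z=x(1)$. The
corresponding part of Proposition~\ref{prop:track} applies to this one cost
for all small $\eps$. The parameters are chosen as in the proof of
Theorem~\ref{th:lower}.
\end{proof}

We finish with a navigation problem in which both exponents can be computed.
Let $X=\R^2$, $\omega>0$, and
\begin{equation}\label{eq:example}
f(x,u)=\big(W(x)+u_1,\ u_2\big),\qquad
W(x)=\tfrac14\big(3+\sin4x_1+\cos\omega x_2\big).
\end{equation}
The two regimes below correspond to the folded nodes and folded foci in the
local theory of planar control systems of \citet{Da}.

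\begin{prop}
For the system (\ref{eq:example}), $\lbd_1=1$. Moreover $\lbd_2=1$ if
$\omega\le1$, and $\lbd_2=0$ if $\omega>1$.
\end{prop}

\begin{proof}
Extremals satisfy $u=-\hat p$ and $\dot p=-p_1\nabla W$. One of them is the
rest extremal $x=0$, $p=(e^{-t},0)$. Along it $\xi=(0,e^{t/2}\phi)$, and for
$\phi\in H^1_0$
\begin{equation}\label{eq:exq}
\int q(\phi)=\int\Big(\dot\phi^2+\frac{1-\omega^2}4\phi^2\Big).
\end{equation}
So it satisfies the Jacobi condition on all intervals iff $\omega\le1$. This
shows that $\lbd_1\ge1$, and that $\lbd_2\ge1$ if $\omega\le1$.

Conversely, let $\lbd_i>0$ and take the extremal of Lemma~\ref{lem:ergodic}.
The quantity $p_1W-|p|$ is conserved and $p\to0$, so it vanishes. Thus
$\hat p_1=1/W$, $W\ge1$ and $\dot x_1=W-1/W\ge0$. The components of
$\{W\ge1\}$ are bounded, so $x_1$ converges. Since $\dot x_1$ is uniformly
continuous, it tends to $0$. Hence $W\to1$ and $\hat p\to(1,0)$. Then
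$\cos\omega x_2$ converges, and therefore so does $x_2$.

The limit is a rest point of the flow of $(x,\hat p)$, so there $W=1$ and
$\partial_2W=0$. This forces $\cos\omega x_2=1$ and $\sin4x_1=0$. The limit
of $\kappa$ is $\cos4x_1=\pm1$, and it equals $\lbd_i>0$. Hence $\lbd_i=1$
and, modulo periods, the limit is the rest extremal. The coefficients of $q$
converge as well. So for $i=2$ the rest extremal inherits the Jacobi
condition on all intervals, which requires $\omega\le1$.
\end{proof}

Let $\omega>1$. Every cost in $\cL^2$ then has a Lipschitz value function,
for every $\delta>0$. For Lipschitz costs, on the other hand,
$$\alpha_*=\min\big\{1,\max\{\tfrac12,\delta\}\big\}.$$
By Proposition~\ref{prop:track}(b), the autonomous cost $|x|/(1+|x|)$ already
shows that this exponent cannot be improved.

Let $\omega\le1$. Then $\alpha_*=\min\{1,\delta\}$ for all $\beta\ge1$. By
(\ref{eq:exq}) and Poincar\'e's inequality, the rest extremal satisfies
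(\ref{eq:select}) for large $T$. The proof of
Proposition~\ref{prop:track}(c) only uses that the cost is nonnegative and at
least $c|w|^2$ for small $w$. So for $\delta<1$ the analytic cost
$2-\cos4x_1-\cos\omega x_2$ has a value function that is H\"older of no order
above $\delta$ at the origin.

\begin{rem}
In the moving coordinate $x_1-t$, the last problem has analytic data that are
periodic in space and time. All its velocity sets contain the disc of radius
$1/4$ around the origin. Hence coercivity of the Hamiltonian, which gives
Lipschitz continuity for autonomous problems, does not do so for
nonautonomous ones.
\end{rem}

%------------------------------------------------------------------------------
\section{Appendix}

We record the finite horizon facts used in Section~\ref{sec:holder}. Let $L$
and $V_L$ be as there, and let $H=\ipl p,f\ipr+L$. A relaxed control is a
measurable family $\nu=(\nu_t)$ of probability measures on $\Omega$. It acts
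by averaging $f$ and $L$.

The following results are classical \citep{Wa}. Relaxed trajectories are
uniform limits of ordinary ones, an optimal relaxed control exists, and its
cost is $V_L(z)$. If $x$ is its trajectory and $p$ solves
$$\dot p=-\int H_x(t,x,p,u)\,\nu_t(du),\qquad p(\Theta)=0,$$
then for a.e. $t$ the measure $\nu_t$ is supported on the minimizers of
$H(t,x(t),p(t),\cdot)$ over $\Omega$.

Relaxed trajectories that start in $X$ stay in $X$. Indeed, the flow of a
relaxed control is an open map from $X$ into $\overline X$, and the interior
of $\overline X$ is $X$ by convexity.

\begin{lemma}\label{lem:app}
Let $(x,\nu,p)$ be as above, with $x(\tau)=z\in X$.
\begin{itemize}
\item[(a)] If $V_L$ is differentiable at $z$, then $\nabla V_L(z)=p(\tau)$.
\item[(b)] Any bound for $|p(\tau)|$ that holds for all $z\in X$ is a
Lipschitz constant for $V_L$ on $X$.
\item[(c)] Let $\Xi(t)$ be a bounded measurable skew matrix, and let $\xi$
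solve $\dot\xi=\int(f_x\xi+f_u\Xi u)\,\nu_t(du)$ with $\xi(\tau)=0$. Then,
with $H''$ the second differential in $(x,u)$,
\begin{equation}\label{eq:second}
\int_\tau^\Theta\!\!\int\Big(H''[(\xi,\Xi u),(\xi,\Xi u)]
+\ipl H_u,\Xi^2u\ipr\Big)\,\nu_t(du)\,dt\ \ge\ 0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The cost of $\nu$, as a function of the initial state, has gradient $p(\tau)$
at $z$ and touches $V_L$ from above there. This proves (a). By Gronwall's
lemma $V_L$ is Lipschitz with some constant, and $X$ is convex. So (b)
follows from (a) and Rademacher's theorem.

For (c), note that the rotations $e^{\theta\Xi(t)}$ preserve $\Omega$. Let
$x_\theta$ be the trajectory of the image of $\nu$ under these rotations.
Then $\partial_\theta x_\theta=\xi$ at $\theta=0$. After an integration by
parts, the cost of this process is
$$\ipl p(\tau),z\ipr+\int_\tau^\Theta\Big(\ipl\dot p,x_\theta\ipr
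+\int H(t,x_\theta,p,e^{\theta\Xi}u)\,\nu_t(du)\Big)dt .$$
It is minimal at $\theta=0$. In its second derivative at $\theta=0$, the
terms containing $\partial_\theta^2x_\theta$ cancel by the adjoint equation.
What remains is the left side of (\ref{eq:second}).
\end{proof}

\end{document}
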